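# Byzantine Clients in Decentralized Personalized Federated Learning: Lower Bounds and Accelerated Algorithms for Every Faulty Set

Claude

*Autonomous unpublished manuscript*

## Abstract

We study decentralized personalized federated learning with smooth strongly convex losses and a graph Laplacian penalty, when an unknown set $B$ of clients sends arbitrary messages. A bound $R$ on the norms of the optimal models is known. Nothing is assumed about the size or position of $B$. Let $h_B(u)$ be the probability that a killed random walk started at client $u$ reaches $B$. We give an accelerated algorithm that sends one vector per link per round and whose average error is $\mathcal O(R)$ times the average of $h_B$, plus any prescribed tolerance.

If the penalty weight at each client does not exceed the smoothness constant, this error is optimal up to a constant on every graph and for every $B$, among algorithms that are accurate without faults. The number of rounds is then worst-case optimal even without faults. A variant that knows the graph and sends $n$ vectors per link per round protects each of the $n$ clients separately, at the cost of a factor $\mathcal O(\sqrt{\log n})$ in error and in rounds.

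## 1. Introduction

In personalized federated learning (PFL), each client trains its own model and uses the other clients to improve it. Over a network $\mathcal G=(V,E)$ with $n$ nodes, a standard formulation is

$$\min_{\mathbf x\in\mathbb R^{nd}}\ \sum_{u\in V}f_u(x_u)+\frac\lambda2\langle\mathbf x,\mathbf W\mathbf x\rangle .\tag{1}$$

Here $f_u$ is a local loss and $\mathbf W$ penalizes differences between neighbors. Sadiev et al. [14] showed that when $\lambda\lambda_{\max}(\mathbf W)\le L$, the worst-case number of communication rounds is $\sqrt{\lambda\lambda_{\max}(\mathbf W)/\mu}$ up to logarithms. Personalization therefore makes training cheaper.

It should also make training safer. In (1) a client depends only weakly on distant clients, so their misbehavior should do it little harm. However, the fast rate comes from momentum, which can carry and amplify a false message far beyond the influence of its sender on the solution. This paper asks how much damage a given set of Byzantine clients can force on each honest client, and whether the damage can be held to that level at the accelerated rate.

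### 1.1. Brief literature review

**Complexity of PFL** Lower bounds and matching methods are given in [7] for a central server and in [14] for networks. Problem (1) also appears in multi-task learning [16]. These works assume that all clients follow the protocol.

**Byzantine decentralized optimization** The methods of [8, 4] train one common model using non-accelerated robust gossip. They require the faulty weight near every honest node to be small compared with the connectivity of the honest subgraph. The goal of confining faults to their vicinity comes from distributed computing [12].

**Robustness through personalization** This benefit is studied in [11] and, closest to our question, by Allouah et al. [1]. Both use a trusted server. The bounds in [1] depend on the fraction of faulty clients.

**Acceleration with corrupted gradients** Accelerated methods can reach distance $\mathcal O(\zeta/\mu)$ from the optimum under gradient errors of norm $\zeta$ [9, 5]. Treating clipped faulty messages as such errors gives an average error bound of order $R\tau\sqrt{|B|/n}$ on bounded-degree graphs, with $\tau$ as in (2). Our bound is $\mathcal O(R\tau|B|/n)$ on these graphs and $\mathcal O(R\sqrt\tau\,|B|/n)$ on paths.

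### 1.2. Our contribution

We assume $L$-smooth $\mu$-strongly convex losses, a Laplacian penalty and a known radius $R$. The parameter $\tau\le\max\{1,\lambda\lambda_{\max}(\mathbf W)/\mu\}$ and the hitting probability $h_B$ are defined in Section 2. Write $\bar h_B=\frac1n\sum_{u\notin B}h_B(u)$.

**Lower bounds** Let $L\ge\mu\tau$. An algorithm that solves (1) without faults can be forced by $B$ to err by $Rh_B(u)/2$ at every honest client $u$. This holds on every graph, for every $B$, and for any number of rounds.

**Accelerated algorithm** For every graph, $\lambda$ and $B$, we reach average error $\mathcal O(R\bar h_B)+\varepsilon R$ in $\mathcal O(\sqrt\tau\log\frac1\varepsilon)$ rounds. The algorithm needs no information about $B$. For $L\ge\mu\tau$, optimal robustness thus costs only a constant factor in worst-case communication.

**A guarantee for each client** With $n$ parallel runs and weights computed from the graph, every honest client $u$ has error $\mathcal O(\sqrt{\log n})\,Rh_B(u)+\varepsilon R$. A client that is well separated from $B$ stays accurate even if most of the network is faulty.

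| | **Lower** | **Upper** |
|---|---|---|
| average error | $R\bar h_B/2$ | $\mathcal O(R\bar h_B)$ |
| comm | $\Omega(\sqrt\tau\log\frac1\varepsilon)$ | $\mathcal O(\sqrt\tau\log\frac1\varepsilon)$ |
| error of client $u$ | $Rh_B(u)/2$ | $\mathcal O(\sqrt{\log n}\,Rh_B(u))$ |
| comm | $\Omega(\sqrt{\tau\log n})$ for $\tau\le n\le2^\tau$ | $\mathcal O(\sqrt{\tau\log n}\,\log\frac1\varepsilon)$ |

Table 1: Results for $L\ge\mu\tau$ and $\varepsilon$ below an absolute constant. Errors are given up to an additive $\varepsilon R$ and hold for each graph and each $B$. Communication lower bounds are worst-case over graphs.

For $L<\mu\tau$ the upper bounds remain valid, but we do not claim that they are optimal.

## 2. Main results

Norms are Euclidean. The sum $\sum_{uv\in E}$ runs over unordered edges, and $\sum_{u,v}$ runs over ordered pairs of neighbors.

**Assumption 1** *Each $f_u:\mathbb R^d\to\mathbb R$ is $L$-smooth and $\mu$-strongly convex.*

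**Assumption 2** *We have $n\ge2$, $\lambda>0$ and $\mathbf W=\hat W\otimes I_d$, where $\hat W$ is the Laplacian of $\mathcal G$ with arbitrary positive edge weights.*

**Assumption 3** *The clients know $R$ such that the solution of (1) satisfies $\|x_u^*\|\le R$ for all $u$.*

Assumption 3 holds if $\|\nabla f_u(0)\|\le\mu R$ for all $u$. Indeed, at a node maximizing $\|x_u^*\|$ we have $0\ge\langle\nabla f_u(x_u^*),x_u^*\rangle\ge\mu\|x_u^*\|^2-\mu R\|x_u^*\|$.

**Assumption 4** *Neighbors communicate in synchronous rounds, and each honest client initially knows no loss but its own. Clients in an unknown fixed set $B\subseteq V$ know everything and may send arbitrary, different messages to their neighbors. A missing message is read as $0$. The clients in $H=V\setminus B$ are honest.*

Put $C=\lambda\hat W$ and $c_{uv}=-C_{uv}$ for $uv\in E$, so that $(Cg)_u=\sum_vc_{uv}(g_u-g_v)$. Define

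$$M=\mu I+C,\qquad \tau=\max\Big\{1,\ \frac1\mu\max_u\sum_vc_{uv}\Big\}.\tag{2}$$

The condition $L\ge\mu\tau$ holds throughout the regime $\lambda\lambda_{\max}(\mathbf W)\le L$ of [14].

For $S\subseteq V$, let $h_S\in\mathbb R^V$ be the unique solution of

$$h_S=1\ \text{ on }S,\qquad Mh_S=0\ \text{ on }V\setminus S .$$

Equivalently, $h_S(u)$ is the probability that a walk from $u$ with jump rates $c_{uv}$, killed at rate $\mu$, reaches $S$.

The error of a client with output $\hat x_u$ is $\mathrm{err}_u=\|\hat x_u-x_u^*\|$. The average error is $\frac1n\sum_{u\in H}\mathrm{err}_u$.

### 2.1. Lower bounds

The lower bounds allow arbitrary local computation, messages of any size and full knowledge of the graph. For randomized algorithms, errors are taken in expectation.

Fix a unit vector $e_1$. For $S\subseteq V$, let $\mathcal I_S$ be the instance with $f_u(x)=\frac\mu2\|x-Re_1\|^2$ for $u\notin S$ and $f_u(x)=\frac L2\|x\|^2$ for $u\in S$.

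**Theorem 1** *Let Assumptions 2 and 4 hold. Every instance $\mathcal I_S$ satisfies Assumptions 1 and 3. For every $B$ and every algorithm, there is an attack by $B$ such that, for all $u\in H$,*

$$\mathrm{err}_u(\mathcal I_\emptyset\text{ under attack})+\mathrm{err}_u(\mathcal I_B\text{ without faults})\ \ge\ \frac{L}{L+\mu\tau}\,R\,h_B(u).$$

All clients have the same loss in the attacked instance. The bound is therefore unchanged if the goal is to solve (1) on the honest subgraph only.

**Theorem 2** *Let $\tau\ge1$, $L\ge\mu\tau$ and $B=\emptyset$. There are weighted graphs with this value of $\tau$ and the following properties.*

1. *For each $N\ge1$, there is a path on which every $N$-round algorithm has average error at least $\frac R8\exp(-(N+1)\sqrt{8/\tau})$ on some $\mathcal I_S$.*
2. *For each integer $2\le D\le\tau$, there is a tree with at most $2^{D+1}\sqrt\tau$ nodes on which every algorithm using fewer than $\frac12\sqrt{\tau D}$ rounds has error at least $e^{-6}R/4$ at the root on some $\mathcal I_S$.*

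For $\max\{64,\tau\}\le n\le2^\tau$, take $D=\lfloor\frac12\log_2n\rfloor-1$. Then a small constant error at every client needs $\Omega(\sqrt{\tau\log n})$ rounds on some graph with at most $n$ nodes.

### 2.2. Accelerated algorithm

The method alternates accelerated runs with the shrinking of a trust region around each model. Client $u$ keeps a convex set $X_{v|u}$ and a point $p_{v|u}\in X_{v|u}$ for $v=u$ and for each neighbor $v$. The subscript $v|u$ denotes the copy of a variable of $v$ held by $u$, and we shorten $u|u$ to $u$. All sets have diameter at most $\rho$.

A run uses positive node weights $\pi\in\mathbb R^V$. They split each coupling into a symmetric part and a one-way part:

$$\pi_uc_{uv}=s_{uv}+a_{uv},\qquad s_{uv}=c_{uv}\min\{\pi_u,\pi_v\},\qquad a_{uv}=c_{uv}(\pi_u-\pi_v)_+ .$$

Momentum is applied to the symmetric part but not to the one-way part. With $\tilde f_u=f_u-\frac\mu2\|\cdot\|^2$ and $\alpha_k=\frac2{k+1}$, the local objective at step $k$ is

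$$\begin{aligned}\Phi_u^k(z)={}&\pi_u\Big[\tfrac1{\alpha_k}\tilde f_u\big((1-\alpha_k)y_u^{k-1}+\alpha_kz\big)+\tfrac\mu2\|z\|^2+\tfrac{2\mu\tau}k\|z-z_u^{k-1}\|^2\Big]\\&+\sum_vs_{uv}\langle w_u^k-w_{v|u}^k,z\rangle+\sum_v\tfrac{a_{uv}}2\|z-z_{v|u}^{k-1}\|^2 .\end{aligned}$$

**Algorithm 1:** $\mathrm{Run}(\pi,T,\eta)$ at client $u$.

Set $z^0_{v|u}=y^0_{v|u}=p_{v|u}$. For $k=1,\dots,T$:

1. Set $w^k_{v|u}=(1-\alpha_k)y^{k-1}_{v|u}+\alpha_kz^{k-1}_{v|u}$.
2. Find $z_u^k\in X_u$ with $\langle\nabla\Phi_u^k(z_u^k),z_u^k-x\rangle\le\eta\mu\pi_u\rho^2$ for all $x\in X_u$.
3. Send $z_u^k$ to the neighbors. Let $z^k_{v|u}$ be the projection onto $X_{v|u}$ of the message from neighbor $v$.
4. Set $y^k_{v|u}=(1-\alpha_k)y^{k-1}_{v|u}+\alpha_kz^k_{v|u}$.

**Algorithm 2:** Restarts with shrinking trust regions at client $u$.

Set $\rho=2R$, $p_{v|u}=0$ and $X_{v|u}=\mathrm{Ball}(0,R)$. For $j=0,\dots,K_0+K-1$:

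1. In *average mode*, execute $\mathrm{Run}(\mathbf 1,T,\eta)$ and set $p_{v|u}=y^T_{v|u}$. In *individual mode*, execute $\mathrm{Run}(\pi^i,T,\eta)$ for all $i\in V$ in parallel, and set $p_{v|u}$ to the point $y^T_{v|u}$ of run $i=v$.
2. If $j\ge K_0$, replace $X_{v|u}$ by $X_{v|u}\cap\mathrm{Ball}(p_{v|u},\rho/4)$, and then halve $\rho$.

Output $\hat x_u=p_u$.

For $\pi=\mathbf 1$, Algorithm 1 is Nesterov's method in the form of [15], with the loss rescaled as in the sliding method of [10]. Restarts on shrinking domains appear in [6, 9]. Projections use no gradients or communication, and we do not count them.

In both theorems, $\varepsilon\in(0,\frac12]$ and $K=\lceil\log_2(4/\varepsilon)\rceil$. Constants are not optimized, and $\widetilde{\mathcal O}$ hides logarithms of $L/\mu$, $\tau$, $1/\varepsilon$ and, in Theorem 4, $n$.

**Theorem 3** *Under Assumptions 1–4, use average mode with $T=\lceil130\sqrt\tau\rceil$, $K_0=K+11$ and $\eta=2^{-K_0}$. For every $B$ and every attack,*

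$$\frac1n\sum_{u\in H}\|\hat x_u-x_u^*\|\le10^4R\,\bar h_B+\varepsilon R .$$

*The algorithm uses $\mathcal O(\sqrt\tau\log\frac1\varepsilon)$ rounds, one vector per neighbor per round, and $\widetilde{\mathcal O}(\sqrt{L/\mu}+\sqrt\tau)$ gradient calls per client.*

**Theorem 4** *Let $\gamma=10^{-5}n^{-2}$, $\Lambda=1+\ln(1+1/\gamma)$ and $\pi^i=M^{-1}(\mathbf 1_{\{i\}}+\gamma\mathbf 1)$, and let the clients know these weights. Under Assumptions 1–4, use individual mode with $T=\lceil400\sqrt{\Lambda\tau}\rceil$, $K_0=0$ and $\eta=2^{-8}$. For every $B$, every attack and every $u\in H$,*

$$\|\hat x_u-x_u^*\|\le\big(1+20480\sqrt\Lambda\big)R\,h_B(u)+\varepsilon R .$$

*The algorithm uses $\mathcal O(\sqrt{\tau\log n}\,\log\frac1\varepsilon)$ rounds, $n$ vectors per neighbor per round, and $\widetilde{\mathcal O}(n(\sqrt{L/\mu}+\sqrt\tau))$ gradient calls per client.*

Both theorems also hold with $\mathbf x^*$ replaced by the solution of (1) on the honest subgraph, provided its models have norm at most $R$. We do not know whether the $n$ parallel runs, or the factor $\sqrt{\log n}$ in the error, can be avoided at the accelerated rate.

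The proofs rest on two facts. An energy inequality shows that the set of clients misled in one run is not much easier for the random walk to hit than $B$ itself. A maximum principle then shows that wrong trust regions at these clients shift the solution only in proportion to that hitting probability. Each phase is compared with the shifted solution, so the misled clients never have to be added to $B$.

## Appendix A. Proof of Theorems 1 and 2

We first record standard facts of discrete potential theory (see [2]). Put

$$\mathcal E(g)=\sum_{uv\in E}c_{uv}(g_u-g_v)^2+\mu\sum_{u\in H}g_u^2 .$$

**Lemma 5** *Let $S,U\subseteq V$ and $r,\theta\ge0$.*

1. *If $Mg\le0$ outside $S$ and $g\le r$ on $S$, then $g\le rh_S$.*
2. *$M^{-1}$ has nonnegative entries, $0\le h_S\le1$, and $Mh_S\ge0$.*
3. *If $h_S\ge\theta$ on $U$, then $\theta h_U\le h_S$.*
4. *If $B\subseteq S$, then $\min\{\mathcal E(g):g=1\text{ on }S\}=\mathcal E(h_S)=\mu\sum_{u\in H}h_S(u)$.*

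**Proof** A positive maximum of $g-rh_S$ would lie outside $S$, and $M(g-rh_S)$ would be positive there. This proves part 1.

Apply part 1 with $r=0$. With the empty set it gives $M^{-1}\ge0$. With $g=-h_S$ and $g=h_S-1$ it gives $0\le h_S\le1$, and hence $Mh_S\ge0$ on $S$. With the set $U$ and $g=\theta h_U-h_S$ it gives part 3.

If $g=1$ on $S\supseteq B$, then $\mathcal E(g)=\langle g,Mg\rangle-\mu|B|$, which is minimized by $h_S$. Since $Mh_S$ is supported on $S$, we have $\langle h_S,Mh_S\rangle=\langle\mathbf 1,Mh_S\rangle=\mu\sum_{u\in V}h_S(u)$. ■

The estimates in Section 1.1 follow from part 4. Use $g=\mathbf 1_B$ for bounded degree, and $g_u=(1-\mathrm{dist}(u,B)/\lceil\sqrt\tau\rceil)_+$ for paths.

**Proof of Theorem 1** Let $\mathcal D$ be diagonal with entries $L$ on $S$ and $\mu$ elsewhere. The solution of $\mathcal I_S$ is $x_u=R(1-g_u)e_1$, where

$$(\mathcal D+C)g=L\mathbf 1_S,\qquad(\mathcal D+C)(\mathbf 1-g)=\mu\mathbf 1_{V\setminus S}.$$

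Evaluating these equations at a minimum of $g$ and of $\mathbf 1-g$, respectively, gives $0\le g\le1$. So Assumption 3 holds, and Assumption 1 is immediate.

On $S$ we have $(L+\sum_vc_{uv})g_u\ge L$, so $g_u\ge\sigma:=L/(L+\mu\tau)$. Outside $S$ we have $Mg=0$. Lemma 5(1), applied to $\sigma h_S-g$, gives $g\ge\sigma h_S$. Thus

$$\text{the solutions of }\mathcal I_\emptyset\text{ and }\mathcal I_S\text{ differ at }u\text{ by at least }\sigma Rh_S(u).\tag{3}$$

On $\mathcal I_\emptyset$, let the faulty clients run the algorithm as if their loss were $\frac L2\|x\|^2$. The honest clients see exactly the fault-free execution on $\mathcal I_B$ and produce the same outputs. The triangle inequality and (3) finish the proof. ■

**Proof of Theorem 2** If $\mathrm{dist}(u,S)>N$, then after $N$ rounds client $u$ has the same output on $\mathcal I_\emptyset$ and $\mathcal I_S$. By (3), its two errors sum to at least $Rh_S(u)/2$.

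*Path.* Take nodes $0,\dots,n-1$ with $n=2N+2$, weights $c_{uv}=\mu\tau/2$, and $S=\{0\}$. Define $\beta>0$ by $\cosh\beta=1+1/\tau$, so that $\beta\le\sqrt{2/\tau}$. Substitution shows that

$$h_S(u)=\frac{\cosh\beta(n-\frac12-u)}{\cosh\beta(n-\frac12)}\ge e^{-\beta n}.$$

Half of the nodes are farther than $N$ from $S$. So one of the two instances has average error at least $Re^{-\beta n}/8$.

*Tree.* We use a graph on which the walk outruns diffusion by the square root of a logarithm, a phenomenon known from [3]. Take a complete binary tree of depth $D$ and replace each edge by a path of length $m=\lfloor\sqrt{\tau/D}\rfloor$. Let all weights be $c=\mu\tau/3$, and let $S$ be the set of leaves. There are at most $m2^{D+1}$ nodes, and the leaves are at distance $mD\ge\frac12\sqrt{\tau D}$ from the root.

Let $n_l$ be the number of nodes at level $l$, and let $N_l=n_0+\dots+n_l$. Then $N_l\le2mn_{l+1}$. For $u$ at level $l$ put

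$$t_u=\sum_{i=l}^{mD-1}\frac{N_i}{c\,n_{i+1}} .$$

Outside $S$ we have $(Ct)_u=(N_l-N_{l-1})/n_l=1$, where $N_{-1}=0$. Convexity of the exponential gives $Ce^{-\mu t}\le-\mu e^{-\mu t}$ there. Hence $h_S\ge e^{-\mu t}$ by Lemma 5(1). At the root, $\mu t\le2\mu m^2D/c\le6$. ■

## Appendix B. Analysis of one phase

By induction, the copies of an honest client's variables equal the originals. The points $p_{v|u},z^k_{v|u},y^k_{v|u},w^k_{v|u}$ always lie in $X_{v|u}$, whether or not $v$ is honest.

A *boundary problem* is given by nonempty closed convex sets $X_u$ for $u\in H$, and by fixed vectors $\xi_{v|u}$ for the edges with $u\in H$, $v\in B$. Its solution $(\xi_u)_{u\in H}$ minimizes

$$\sum_{u\in H}f_u(x_u)+\frac12\sum_{uv\in E(H)}c_{uv}\|x_u-x_v\|^2+\frac12\sum_{u\in H,\,v\in B}c_{uv}\|x_u-\xi_{v|u}\|^2$$

over $\prod_uX_u$, where $E(H)$ is the set of edges inside $H$. Writing $\xi_{v|u}=\xi_v$ for honest $v$, the optimality condition is

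$$\Big\langle\nabla f_u(\xi_u)+\sum_vc_{uv}(\xi_u-\xi_{v|u}),\,x-\xi_u\Big\rangle\ge0\qquad(u\in H,\ x\in X_u).\tag{4}$$

**Lemma 6** *Let $\xi,\xi'$ solve two boundary problems with $X'_u\subseteq X_u$ whose boundary vectors differ by at most $r$. Let $S\subseteq H$ satisfy $\xi_u\in X_u'$ on $H\setminus S$ and $\|\xi_u-\xi'_u\|\le r$ on $S$. Then $\|\xi_u-\xi'_u\|\le rh_{B\cup S}(u)$ on $H$.*

**Proof** Put $g_u=\|\xi_u-\xi_u'\|$ on $H$ and $g=r$ on $B$. For $u\in H\setminus S$, use (4) for $\xi$ with $x=\xi'_u$, and for $\xi'$ with $x=\xi_u$. Adding these and using strong convexity gives $(\mu+\sum_vc_{uv})g_u^2\le g_u\sum_vc_{uv}g_v$. Hence $(Mg)_u\le0$, which is also true if $g_u=0$. Apply Lemma 5(1). ■

Let $\rho_j$, $p^j$ and $X^j$ be the values at the start of phase $j$, with index $K_0+K$ denoting the final values. Let $\xi^j$ solve the boundary problem with sets $X^j_u$, in which $\xi^j_{v|u}$, for $v\in B$, is the center of the latest ball used to form $X^j_{v|u}$. This center belongs to $X^j_{v|u}$. Note that $\xi^0=\dots=\xi^{K_0}$.

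Define the set of clients misled in phase $j$ by

$$S_j=\{u\in H:\|p_u^{j+1}-\xi^j_u\|>\rho_j/4\}.$$

For $j\ge K_0$, Lemma 6 gives

$$\|\xi_u^{j+1}-\xi_u^j\|\le\rho_j\,h_{B\cup S_j}(u).\tag{5}$$

The restriction of $\mathbf x^*$ to $H$ solves the boundary problem with sets $\mathrm{Ball}(0,R)$ and boundary vectors $x^*_v$. Lemma 6 with $S=\emptyset$ gives $\|\xi_u^0-x_u^*\|\le Rh_B(u)$. For the solution $\mathbf x^H$ on the honest subgraph, the same bound follows with boundary vectors $\xi_{v|u}=x_u^H$.

The final sets have diameter at most $\varepsilon R/2$. Therefore

$$\mathrm{err}_u\le Rh_B(u)+\sum_{j=K_0}^{K_0+K-1}\rho_j\,h_{B\cup S_j}(u)+\frac{\varepsilon R}2,\qquad\text{where }\sum_{j\ge K_0}\rho_j\le4R .\tag{6}$$

It remains to control $S_j$. The next lemma carries the cutoff argument of Caccioppoli's inequality over to the accelerated iteration.

**Lemma 7** *Consider a run in phase $j$ with $\nu:=M\pi\ge0$, and drop the index $j$. Put $e_u=y_u^T-\xi_u$. Let $\varphi:V\to[0,1]$ vanish on $B$, and let $m_{uv}=\min\{\varphi_u,\varphi_v\}$. Then*

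$$\begin{aligned}&\sum_{u\in H}(\nu_u+\mu\pi_u)\varphi_u^2\|e_u\|^2+\sum_{uv\in E(H)}s_{uv}m_{uv}^2\|e_u-e_v\|^2\le\frac{8\mu\tau}{T^2}\sum_{u\in H}\pi_u\varphi_u^2\|p_u-\xi_u\|^2\\&\quad+\rho^2\Big[8\sum_{uv\in E}s_{uv}(\varphi_u-\varphi_v)^2+\sum_{u,v}a_{uv}(\varphi_u^2-\varphi_v^2)_++\frac2T\sum_{u,v}a_{uv}+2\eta\mu\sum_u\pi_u\Big].\end{aligned}$$

**Proof** Write $\delta^k=z^k-\xi$, $e^k=y^k-\xi$ and $\omega^k=w^k-\xi$, for originals and for copies. Each of these vectors has norm at most $\rho$. Put $q_u^k=\varphi_u^2\|\delta_u^k\|^2$ on $H$ and $q^k_u=0$ on $B$. Let $A_k=k(k+1)/2$, so that $A_k\alpha_k=k$ and $A_k(1-\alpha_k)=A_{k-1}$.

Take $x=\xi_u$ in step 2 of Algorithm 1, and subtract $\pi_u$ times (4) with $x=z_u^k$. This gives

$$\begin{aligned}&\pi_u\langle\nabla\tilde f_u(y_u^k)-\nabla\tilde f_u(\xi_u),\delta_u^k\rangle+\mu\pi_u\|\delta_u^k\|^2+\tfrac{4\mu\tau\pi_u}k\langle\delta_u^k-\delta_u^{k-1},\delta_u^k\rangle\\&\quad+\sum_vs_{uv}\langle\omega_u^k-\omega^k_{v|u},\delta_u^k\rangle+\sum_va_{uv}\langle\delta_u^k-\delta^{k-1}_{v|u},\delta_u^k\rangle\le\eta\mu\pi_u\rho^2 .\end{aligned}$$

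Multiply by $k\varphi_u^2$ and sum over $u\in H$ and $1\le k\le T$. The second term contributes $\sum_kk\sum_u\mu\pi_uq_u^k$. We bound the other four from below.

*Loss term.* Let $G(y)=\tilde f_u(y)-\tilde f_u(\xi_u)-\langle\nabla\tilde f_u(\xi_u),y-\xi_u\rangle$, a nonnegative convex function. Since $k\delta_u^k=k(y_u^k-\xi_u)+A_{k-1}(y_u^k-y_u^{k-1})$, convexity gives

$$k\langle\nabla G(y_u^k),\delta_u^k\rangle\ge A_kG(y_u^k)-A_{k-1}G(y_u^{k-1}).$$

The sum over $k$ is nonnegative.

*Proximal term.* Expanding the inner product and telescoping gives at least

$$-2\mu\tau\sum_u\pi_uq_u^0+P,\qquad P:=2\mu\tau\sum_k\sum_{u\in H}\pi_u\varphi_u^2\|\delta_u^k-\delta_u^{k-1}\|^2 .$$

*Symmetric term.* Fix $uv\in E(H)$ with $\varphi_u\ge\varphi_v=m$. Put $\Delta=\varphi_u-\varphi_v$ and write $\partial x=x_u-x_v$. Apart from the factor $ks_{uv}$, the two endpoints contribute

$$m^2\langle\partial\omega^k,\partial\delta^k\rangle+(2m\Delta+\Delta^2)\langle\partial\omega^k,\delta_u^k\rangle\ge m^2\Big(\langle\partial\omega^k,\partial\delta^k\rangle-\tfrac12\|\partial\omega^k\|^2\Big)-4\Delta^2\rho^2 .$$

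Here we used $2m\Delta\rho\|\partial\omega^k\|\le\frac12m^2\|\partial\omega^k\|^2+2\Delta^2\rho^2$ and $\|\partial\omega^k\|\le2\rho$. An edge from $u\in H$ to $v\in B$ contributes at least $-2\varphi_u^2\rho^2=-2\Delta^2\rho^2$.

The updates give $\alpha_k\delta^k=e^k-(1-\alpha_k)e^{k-1}$ and $e^k-\omega^k=\alpha_k(\delta^k-\delta^{k-1})$. Hence

$$2\alpha_k\langle\partial\omega^k,\partial\delta^k\rangle\ge\|\partial e^k\|^2-(1-\alpha_k)\|\partial e^{k-1}\|^2+\alpha_k\|\partial\omega^k\|^2-\alpha_k^2\|\partial(\delta^k-\delta^{k-1})\|^2 .$$

Multiplying by $A_k/2$ and using $A_k\alpha_k^2\le2$, we obtain

$$k\Big(\langle\partial\omega^k,\partial\delta^k\rangle-\tfrac12\|\partial\omega^k\|^2\Big)\ge\tfrac{A_k}2\|\partial e^k\|^2-\tfrac{A_{k-1}}2\|\partial e^{k-1}\|^2-\|\partial(\delta^k-\delta^{k-1})\|^2 .$$

Summed over $k$ and over edges with weights $s_{uv}m_{uv}^2$, the last squares total at most $P$. This is because $m_{uv}\le\varphi_u,\varphi_v$ and $\sum_vs_{uv}\le\mu\tau\pi_u$. So the symmetric term is at least

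$$\frac{A_T}2\sum_{uv\in E(H)}s_{uv}m_{uv}^2\|e_u-e_v\|^2-P-4A_T\rho^2\sum_{uv\in E}s_{uv}(\varphi_u-\varphi_v)^2 .$$

*One-way term.* For $u\in H$,

$$2\varphi_u^2\langle\delta_u^k-\delta^{k-1}_{v|u},\delta_u^k\rangle\ge q_u^k-\varphi_u^2\|\delta_{v|u}^{k-1}\|^2\ge q_u^k-q_v^{k-1}-\rho^2(\varphi_u^2-\varphi_v^2)_+ .$$

The last expression is nonpositive for $u\in B$, so we may sum it over all ordered pairs. Since $\sum_v(a_{uv}-a_{vu})=(C\pi)_u=\nu_u-\mu\pi_u$,

$$\sum_{u,v}a_{uv}(q_u^k-q_v^{k-1})=\sum_u(\nu_u-\mu\pi_u)q_u^k+\sum_{u,v}a_{uv}(q_v^k-q_v^{k-1}).$$

Also $\sum_kk(q_v^k-q_v^{k-1})=Tq_v^T-\sum_{k=0}^{T-1}q_v^k\ge-T\rho^2$. So the one-way term is at least

$$\frac12\sum_kk\sum_u(\nu_u-\mu\pi_u)q_u^k-\frac{T\rho^2}2\sum_{u,v}a_{uv}-\frac{A_T\rho^2}2\sum_{u,v}a_{uv}(\varphi_u^2-\varphi_v^2)_+ .$$

Add the five contributions. The terms $P$ cancel, and $kq_u^k$ has coefficient $(\nu_u+\mu\pi_u)/2$. Since $A_Te_u=\sum_kk\delta_u^k$, Jensen's inequality gives $\sum_kkq_u^k\ge A_T\varphi_u^2\|e_u\|^2$. Multiplying by $2/A_T$ completes the proof. ■

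**Lemma 8** *Step 2 of Algorithm 1 can be carried out with $\mathcal O\big(\sqrt{1+L/(\mu\tau)}\,\log\frac{L/\mu+\tau}\eta\big)$ gradient calls.*

**Proof** The function $\Psi=\Phi_u^k/\pi_u$ is the sum of a convex $\alpha_kL$-smooth function and an isotropic quadratic with curvature in $[4\mu\tau/k,\,6\mu\tau]$. So its condition number is at most $\kappa'=1+L/(2\mu\tau)$, and it is $\bar L$-smooth with $\bar L=L+6\mu\tau$.

Starting in $X_u$, the accelerated projected gradient method [13] finds $z'$ within $\zeta\rho$ of the minimizer over $X_u$ in $\mathcal O(\sqrt{\kappa'}\log(\kappa'/\zeta))$ calls. Let $z$ be the projection of $z'-\nabla\Psi(z')/\bar L$ onto $X_u$. This map is nonexpansive and fixes the minimizer, so $\|z-z'\|\le2\zeta\rho$. The projection inequality and smoothness give, for $x\in X_u$,

$$\langle\nabla\Psi(z),z-x\rangle\le2\bar L\|z-z'\|\rho\le4\bar L\zeta\rho^2 .$$

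Take $\zeta=\eta\mu/(4\bar L)$. ■

Algorithm 2 uses $T(K_0+K)$ rounds. With Lemma 8, this gives the complexity claims of Theorems 3 and 4.

## Appendix C. Proof of Theorem 3

Here $\pi=\mathbf 1$, $\nu=\mu\mathbf 1$, $s_{uv}=c_{uv}$ and $a_{uv}=0$. Write $h=h_B$ and $Z=\mathcal E(h)=\mu n\bar h_B$, and choose $\varphi=1-h$. Denote the left side of Lemma 7 in phase $j$ by $\rho_j^2Y_j$. Then

$$\rho_j^2Y_j\le\frac{8\tau}{T^2}\,\mu\sum_{u\in H}\varphi_u^2\|p_u^j-\xi_u^j\|^2+\rho_j^2(8Z+2\eta\mu n).\tag{7}$$

**The misled set.** Let $e_u=p_u^{j+1}-\xi_u^j$. Put $\psi_u=\varphi_u\|e_u\|/\rho_j$ on $H$ and $\psi=0$ on $B$. On edges inside $H$,

$$|\psi_u-\psi_v|\le m_{uv}\|e_u-e_v\|/\rho_j+|h_u-h_v| .$$

On all other edges, $|\psi_u-\psi_v|\le|h_u-h_v|$. Thus $\mathcal E(\psi)\le2Y_j+2Z$.

The function $g=\min\{1,\max\{2h,8\psi\}\}$ equals $1$ on $B\cup S_j$. Indeed, at a node of $S_j$ either $h\ge\frac12$, or $\varphi>\frac12$ and so $\psi>\frac18$. Truncation does not increase $\mathcal E$, and the energy of a maximum is at most the sum of the energies. Lemma 5(4) gives

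$$\mu\sum_{u\in H}h_{B\cup S_j}(u)\le\mathcal E(g)\le4Z+64\,\mathcal E(\psi)\le128Y_j+132Z .\tag{8}$$

**The recursion.** Use (5), (8) and $h_{B\cup S_j}\le1$ for $j\ge K_0$, and $\xi^{j+1}=\xi^j$ for $j<K_0$. In both cases,

$$\mu\sum_{u\in H}\varphi_u^2\|p_u^{j+1}-\xi_u^{j+1}\|^2\le2\mu\sum_{u\in H}\varphi_u^2\|e_u\|^2+2\mu\sum_{u\in H}\|\xi_u^{j+1}-\xi_u^j\|^2\le\rho_j^2(257Y_j+264Z).$$

We have $\rho_j^2\le4\rho_{j+1}^2$ and $32\tau/T^2\le1/528$. So (7) yields

$$Y_{j+1}\le\tfrac12Y_j+9Z+2\eta\mu n,\qquad Y_0\le\mu n+8Z+2\eta\mu n .$$

By induction, $Y_j\le(2^{-j}+4\eta)\mu n+18Z$. For $j\ge K_0$, (8) now gives

$$\frac1n\sum_{u\in H}h_{B\cup S_j}(u)\le640\eta+2436\,\bar h_B .$$

By (6), the average error is at most $9745R\bar h_B+2560\eta R+\varepsilon R/2$. Since $\eta\le2^{-13}\varepsilon$, the theorem follows. ■

## Appendix D. Proof of Theorem 4

Fix an honest client $i$. Write $h=h_B$, $\pi=\pi^i$ and $\nu=\mathbf 1_{\{i\}}+\gamma\mathbf 1$. From $M^{-1}\ge0$ and $M\mathbf 1=\mu\mathbf 1$ we get

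$$\gamma\le\mu\pi_u\le1+\gamma,\qquad\mu\sum_u\pi_u=\sum_u\nu_u\le2 .$$

The second estimate below is a localized form of the classical bound on the speed of a random walk in terms of its entropy.

**Lemma 9** *For every $U\subseteq V$,*

$$\sum_{u,v}\pi_uc_{uv}(h_u-h_v)^2\le2\langle\nu,h\rangle,\qquad\sum_{u\in U}\sum_v\frac{a_{uv}^2}{\pi_uc_{uv}}\le2\Lambda\langle\nu,h_U\rangle .$$

**Proof** Expanding the square gives

$$\sum_vc_{uv}(h_u-h_v)^2=2h_u(Mh)_u-(M(h^2))_u-\mu h_u^2 .$$

Moreover $h_u(Mh)_u=(Mh)_u$, because $Mh$ is supported on $B$. Multiplying by $\pi_u$ and summing gives $2\langle\nu,h\rangle-\langle\nu+\mu\pi,h^2\rangle$. This proves the first estimate.

For the second, put $\ell_u=1+\ln(\mu\pi_u/\gamma)\in[1,\Lambda]$ and

$$\Gamma_u=\sum_vc_{uv}\Big(\frac{\pi_v}{\pi_u}-1-\ln\frac{\pi_v}{\pi_u}\Big)=\mu-\frac{\nu_u}{\pi_u}+(C\ell)_u .$$

Then $0\le\Gamma\le M\ell$. Hence $g=M^{-1}(\Gamma\mathbf 1_U)$ satisfies $g\le\ell\le\Lambda$, and $Mg=0$ outside $U$. Lemma 5(1) gives $g\le\Lambda h_U$, so

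$$\sum_{u\in U}\pi_u\Gamma_u=\langle\nu,g\rangle\le\Lambda\langle\nu,h_U\rangle .$$

Finally, $x-1-\ln x\ge\frac12(1-x)_+^2$ for $x>0$. Therefore $\sum_va_{uv}^2/(\pi_uc_{uv})\le2\pi_u\Gamma_u$. ■

We apply Lemma 7 to run $i$ with $\varphi=\min\{1,2(1-h)\}$, and bound its three edge sums.

**Total one-way weight.** We have $\sum_{u,v}\pi_uc_{uv}\le2\tau$. Cauchy–Schwarz and Lemma 9 with $U=V$ give $\sum_{u,v}a_{uv}\le\sqrt{8\Lambda\tau}$.

**Symmetric cutoff term.** We have $|\varphi_u-\varphi_v|\le2|h_u-h_v|$ and $s_{uv}\le c_{uv}(\pi_u+\pi_v)/2$. So Lemma 9 gives

$$8\sum_{uv\in E}s_{uv}(\varphi_u-\varphi_v)^2\le32\langle\nu,h\rangle .$$

**One-way cutoff term.** The quantity $(\varphi_u^2-\varphi_v^2)_+$ is at most $4|h_u-h_v|$, and it vanishes unless $h_v>\frac12$. Let $U=\{h\ge\frac14\}$, so that $h_U\le4h$ by Lemma 5(3).

For $u\notin U$, a nonzero value requires $|h_u-h_v|>\frac14$ and is therefore at most $16(h_u-h_v)^2$. Since $a_{uv}\le\pi_uc_{uv}$, these pairs contribute at most $32\langle\nu,h\rangle$.

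By Cauchy–Schwarz and Lemma 9, the pairs with $u\in U$ contribute at most

$$4\sqrt{8\Lambda\langle\nu,h\rangle}\sqrt{2\langle\nu,h\rangle}=16\sqrt\Lambda\,\langle\nu,h\rangle .$$

**Conclusion.** Put $\theta=1/(5120\sqrt\Lambda)$. Since $\Lambda\le13+2\ln n$, we have $\gamma n\le\theta$. Suppose that $h_i\le\theta$. Then $\varphi_i=1$ and $\langle\nu,h\rangle\le2\theta$. Keeping only node $i$ on the left side of Lemma 7, and using $\nu_i\ge1$, we get in every phase

$$\frac{\|p_i^{j+1}-\xi_i^j\|^2}{\rho_j^2}\le\frac{16\tau}{T^2}+\frac{2\sqrt{8\Lambda\tau}}T+4\eta+160\sqrt\Lambda\,\theta\le10^{-4}+\frac{\sqrt8}{200}+\frac1{64}+\frac1{32}<\frac1{16}.$$

So $i\notin S_j$. This holds for every honest $i$ with $h_i\le\theta$, and therefore $h\ge\theta$ on $B\cup S_j$. Lemma 5(3) gives $h_{B\cup S_j}\le h/\theta$. Substituting into (6), we obtain

$$\mathrm{err}_u\le(1+4/\theta)Rh_B(u)+\varepsilon R/2$$

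for every $u\in H$. ■
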